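# Interlayer correlation acquired by learning in wide deep Boltzmann machines with small initial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica theory of deep Boltzmann machines (DBMs) predicts that depth is useful only if the singular vectors of adjacent weight matrices are sufficiently correlated, but it takes this correlation as given. We derive it from learning. We consider binary DBMs without biases, whose hidden layers have a common width much larger than that of the visible layer. All layers are trained jointly by the exact likelihood gradient, from small Gaussian weights, for any time independent of the width. For noisy data with translation-invariant second moments, we prove that a mode with singular value $w$ has squared correlation $\max\{0,(e^{w^2}-2)/(e^{w^2}-1)\}$ with the next layer, up to an error that vanishes with the initial scale. In the same limit, the correlation of such a mode of the second matrix with the third is at most $\sqrt{(e-2)/(e-1)}$, and all deeper correlations vanish. For a fixed number of visible units and almost every data set, we also prove that the weight changes decay exponentially with depth when the initial hidden couplings are small enough.

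## I. Introduction

Deep Boltzmann machines (DBMs) [1] are generative models obtained by stacking restricted Boltzmann machines (RBMs). They are usually pretrained layer by layer, because joint training from random weights tends to leave the upper layers unused [2, 3].

For independent Gaussian weights, the equilibrium theory of DBMs is rigorous, from the annealed region [4] to the free energy at all temperatures [5]. Trained weights are not independent. Ichikawa and Hukushima [6] observed that the right singular vectors of one trained matrix overlap with the left singular vectors of the next. This *interlayer correlation* was large for the leading modes and almost zero for the others. They built it into a low-rank-plus-noise ensemble as a parameter $\rho$, and found by the replica method that depth enlarges the ferromagnetic phase only if $\rho>\sqrt2-1$. They left open how learning produces such weights.

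Previous studies of learning dynamics mainly fall into two groups. The first treats shallow machines. It includes the spectral dynamics of RBMs [7], RBMs trained on translation-invariant data [8], a rigorous theory for a bounded number of hidden units [9], and spherical Boltzmann machines [10]. These models have no interlayer correlation. The second treats deep linear feedforward networks, where a conservation law forces all layers to grow together and align [11, 12]. We know of no corresponding result for DBMs.

Here we solve the learning dynamics of wide binary DBMs for small initial weights and translation-invariant second moments. The outcome is unlike that of linear networks. A mode of strength $w$ amplifies the next matrix by a factor of order $e^{w^2/2}$, while the hidden couplings saturate at $w=1$. This gives an explicit law for $\rho$, and the amplification stops at the third matrix.

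Section II defines the learning procedure, and Sect. III states the results. Section IV introduces a limiting flow, which Sect. V justifies for arbitrary data. Section VI solves the flow for one mode. Section VII completes the proofs, and Sect. VIII concludes.

## II. DBM and its Learning Procedure

The machine has visible units $x\in\{\pm1\}^n$ and $L\ge2$ hidden layers $h_l\in\{\pm1\}^N$, with joint distribution proportional to

$$\exp\Big(x^\top W_1h_1+\sum_{l=2}^L h_{l-1}^\top W_lh_l\Big).$$

We write the last sum as $\frac12h^\top\mathcal Wh$, with $\mathcal W$ symmetric and block tridiagonal. Let $\mu_W$ be the visible marginal, $q$ the data distribution, and $Q=\mathbb E_q\,xx^\top$. Learning is the gradient flow

$$\dot W=\frac1n\nabla\ell(W),\qquad \ell(W)=\sum_xq(x)\log\mu_W(x).\tag{1}$$

The initial matrices $W_l(0)=r_l$ have independent centered Gaussian entries, of variance $\tau^2/N$ for $l=1$ and $\sigma^2/N$ for $l\ge2$. The initial value of $\mathcal W$ is denoted by $r$. For $l\ge2$, the singular values of $r_l$ asymptotically fill $[0,2\sigma]$.

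We let $N\to\infty$ with $L,\sigma,\tau$ fixed and $n=o(N)$. Both $n$ and $q$ may depend on $N$. The abbreviation "w.h.p." means with probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## III. Weight Parameters after Learning

We call the data *stationary* if the visible units are the sites of a discrete torus and $Q_{ij}$ depends only on $i-j$. We call them *$\varepsilon_0$-noisy* if $Q=(1-\varepsilon_0)Q'+\varepsilon_0I$, where $Q'$ is the second-moment matrix of some distribution on $\{\pm1\}^n$. Any set of binary images acquires both properties under random cyclic shifts and independent pixel flips. Define $\rho(w)\ge0$ by

$$\rho(w)^2=\max\Big\{0,\ \frac{e^{w^2}-2}{e^{w^2}-1}\Big\}.\tag{2}$$

**Theorem 1.** *For each $\delta\in(0,1)$ there is $\sigma_0>0$, depending only on $\delta$, with the following property. Let $0<\tau=\sigma\le\sigma_0$, and fix $L$, $T$ and $\varepsilon_0>0$. Let $n=o(N)$, and let the data be stationary and $\varepsilon_0$-noisy. Then w.h.p. the following hold for all $t\le T$, for those layers that are present.*

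*(a) Let $v$ be a unit right singular vector of $W_l$ with singular value $w\ge\delta$. Let $u_\beta$ and $w_\beta$ be the left singular vectors and singular values of $W_{l+1}$. Then, with an absolute constant $C$,*

$$\Big|\sum_{\beta:\ w_\beta>(2+\delta)\sigma}(v\cdot u_\beta)^2-\rho(w)^2\Big|\le C\sqrt\delta .$$

*(b) $\|W_2\|\le1+\delta$, $\|W_3\|\le4\sigma$, and $\|W_l-r_l\|\le2(10\sigma)^{2l-5}$ for $l\ge4$.*

*(c) For $l\ge3$, every unit right singular vector $v$ of $W_l$ and every unit left singular vector $u$ of $W_{l+1}$ satisfy $|v\cdot u|\le\delta$.*

The law (2) depends neither on the data nor on the depth. Correlation with the modes outside the noise bulk appears at $w=\sqrt{\log2}\approx0.833$ and passes $\sqrt2-1$ at $w\approx0.890$. By (b), its limiting value between $W_2$ and $W_3$ is at most

$$\rho(1)=\sqrt{(e-2)/(e-1)}\approx0.647.$$

Section VII A shows that this bound is sharp, and that data with a macroscopic principal component drive $\|W_1\|$ up to at least $1-\delta$.

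The decay with depth does not require stationarity.

**Theorem 2.** *Fix $n$ and $\tau>0$. For Lebesgue-almost every second-moment matrix $Q$ there is $C=C(Q,\tau)$ such that, for $0<\sigma\le1/C$ and all fixed $L$ and $T$, w.h.p.*

$$\|W_l(t)-r_l\|_F\le(C\sigma)^{2l-3}\qquad(2\le l\le L,\ t\le T).$$

## IV. Model of DBM during Learning

We describe the infinite-width limit in the space generated by products of the initial matrices, as Chizat et al. [13] did for linear networks.

A *word* is a product $\omega$ of the matrices $r_l,r_l^\top$ ($l\ge2$), possibly empty, that maps layer 1 to some hidden layer. Normalized traces of products of these Gaussian matrices converge in probability to constants [14]. Put $\langle\omega,\omega'\rangle=\tau^2\lim N^{-1}\operatorname{Tr}\omega^\top\omega'$ for words ending in the same layer, and zero otherwise. Let $H=\bigoplus_lH_l$ be the resulting Hilbert space, and let $\bar g$ be the empty word. Left multiplication defines operators $\bar r_l$ of norm at most $2\sigma$.

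Set $\mathcal H=H\otimes\mathbb R^n$. Let $\bar r_l$ act on the first factor, and put $\bar r_1^\top x=\bar g\otimes x$. Words of length at most $k$ generate a subspace $\mathcal H^k$.

Let $D$ act on layer $l$ as the scalar

$$d_l=1+\sigma^2\,\#\{\text{hidden layers adjacent to }l\}.$$

This includes the Onsager reaction term. For a symmetric matrix $J$, let $\mu_J(x)\propto e^{x^\top Jx/2}$. The *limiting flow* starts at $\bar W_l=\bar r_l$ and, while $D-\bar{\mathcal W}$ is positive and invertible, is defined by

$$\begin{gathered}\dot{\bar W}_l=\tfrac1nP_{l-1}RP_l^\top,\qquad P_0=I_n,\qquad P=(P_l)_{l\ge1}=(D-\bar{\mathcal W})^{-1}\bar W_1^\top,\\ J=\bar W_1P_1,\qquad R=Q-\mathbb E_{\mu_J}xx^\top .\end{gathered}\tag{3}$$

Differentiating $J$ shows that (3) is the gradient flow of $\bar\ell/n$, where $\bar\ell=\mathbb E_q\log\mu_J$. Block elimination gives $P_l=K_l\bar W_l^\top P_{l-1}$, where $K_L=d_L^{-1}$ and $K_l=(d_l-\bar W_{l+1}K_{l+1}\bar W_{l+1}^\top)^{-1}$. Hence

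$$\dot{\bar W}_{l+1}=K_l\bar W_l^\top\,\dot{\bar W}_l\,\bar W_{l+1}K_{l+1}.\tag{4}$$

To return to finite $N$, list the words by length and discard those that depend linearly in $H$ on earlier ones. For the remaining words, set $\iota(\omega\otimes x)=\omega r_1^\top x\in\mathbb R^{LN}$. For a bounded matrix $A$ independent of $r_1$, the usual sample-covariance estimate gives

$$\big\|r_1Ar_1^\top-\tau^2N^{-1}(\operatorname{Tr}A)I\big\|=O_P(\sqrt{n/N}).$$

Thus, on each $\mathcal H^k$, the map $\iota$ is an isometry intertwining $\bar r$ and $r$, up to $o_P(1)$ in operator norm. The same holds on $\mathcal H^{k_N}$ for some slowly diverging $k_N$. We set $\iota=0$ on its orthogonal complement, and define

$$V_1=\bar W_1\iota^\top,\qquad V_l=r_l+\iota(\bar W_l-\bar r_l)\iota^\top\quad(l\ge2).$$

**Theorem 3.** *Let $\sigma<1/8$, $\tau>0$ and $n=o(N)$, with arbitrary data. Suppose that (3) exists on $[0,T]$ with $D-\bar{\mathcal W}\succeq c$, where $c>0$ does not depend on $N$. Then $\sup_{t\le T}\|W(t)-V(t)\|_F\to0$ in probability.*

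## V. Cavity Analysis of DBMs

This section proves Theorem 3. Error terms are understood in probability. We work on the event $\|r\|\le\varrho$ for a fixed $\varrho\in(4\sigma,1/2)$, which holds w.h.p.

### A. Hidden layers at initialization

Let $\langle\cdot\rangle_\theta$ be the Ising average with weight $e^{h^\top rh/2+\theta\cdot h}$. Put

$$\Psi(\theta)=\log\langle e^{\theta\cdot h}\rangle_0,\quad\Sigma_\theta=\nabla^2\Psi(\theta),\quad\Sigma=\Sigma_0,\quad G_0=(D-r)^{-1},\quad\tilde h=h-\langle h\rangle_\theta .$$

Let $\partial_iF$ be half the difference of the values of $F$ at $h_i=\pm1$. We use two known results.

- An Ising model with coupling matrix $0\preceq A\preceq(1-\gamma)I$ and any field satisfies the modified log-Sobolev inequality $\gamma\operatorname{Ent}(e^F)\le C\sum_i\langle\operatorname{Cov}_i(e^F,F)\rangle$, where $\operatorname{Cov}_i$ is conditional on the other spins [15, Theorem 12]. The sum is at most $4\langle|\partial F|^2e^F\rangle$.
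- If $\operatorname{Ent}(e^F)\le C\langle|\partial F|^2e^F\rangle$ for all $F$, then $\langle e^{F-\langle F\rangle}\rangle\le\langle e^{2C|\partial F|^2}\rangle$ [16].

Take $A=r+\|r\|I$, and linearize to obtain the Poincaré inequality. Uniformly in $\theta$,

$$\operatorname{Var}_\theta F\le C\langle|\partial F|^2\rangle_\theta,\qquad\langle e^{F-\langle F\rangle_\theta}\rangle_\theta\le\langle e^{C|\partial F|^2}\rangle_\theta.\tag{5}$$

**Lemma 1.** *Let $Y=y\cdot\tilde h+\tilde h^\top B\tilde h$, with $B$ symmetric and $\|B\|_F$ below a fixed constant. Then*

$$\log\langle e^{Y-\langle Y\rangle_\theta}\rangle_\theta\le C(|y|^2+\|B\|_F^2).\tag{6}$$

*Moreover, $\|\Sigma_\theta\|\le C$ and $\|\Sigma_\theta-\Sigma_{\theta'}\|_F\le C|\theta-\theta'|$. For every symmetric $B$, $\|\nabla^4\Psi[B,\cdot,\cdot]\|_F\le C\|B\|_F$, and $\|\nabla^4\Psi\|_F^2\le CN$.*

*Proof.* For $B=0$, (6) and the bound on $\Sigma_\theta$ follow from (5). Next, $\partial_i(\tilde h^\top B\tilde h)=2(B\tilde h)_i-2h_iB_{ii}$. With a standard Gaussian vector $z$, the linear case gives

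$$\langle e^{C|B\tilde h|^2}\rangle_\theta=\mathbb E_z\langle e^{\sqrt{2C}\,z\cdot B\tilde h}\rangle_\theta\le\mathbb E_ze^{C'|Bz|^2}\le e^{C''\|B\|_F^2}.$$

Now (5) and Cauchy–Schwarz prove (6). Also $\operatorname{Var}(\tilde h^\top B\tilde h)\le C\|B\|_F^2$ for all $B$.

For symmetric matrices $B,B'$ and a symmetric 3-tensor $S$,

$$\begin{aligned}\nabla^3\Psi[y,B]&=\operatorname{Cov}(y\cdot\tilde h,\tilde h^\top B\tilde h),\\ \nabla^4\Psi[B,B']&=\operatorname{Cov}(\tilde h^\top B\tilde h,\tilde h^\top B'\tilde h)-2\operatorname{Tr}B\Sigma_\theta B'\Sigma_\theta,\\ \nabla^4\Psi[y,S]&=\operatorname{Cov}(y\cdot\tilde h,F),\qquad F=S[\tilde h,\tilde h,\tilde h]-3S[\Sigma_\theta,\tilde h].\end{aligned}$$

The first two lines give the Lipschitz and contraction bounds. In the third, with $S_i=(S_{ijk})_{jk}$,

$$\partial_iF=3(\tilde h^\top S_i\tilde h-\operatorname{Tr}S_i\Sigma_\theta)-6h_i(S_i\tilde h)_i+4S_{iii}.$$

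Hence $\operatorname{Var}F\le C\|S\|_F^2$ and $\|\nabla^4\Psi[y,\cdot]\|_F\le C|y|$. Sum the squares over a basis of vectors $y$. ∎

The next lemma uses the approximate Gaussianity of random projections, in the spirit of Hall and Li [17]. Its last assertion is a weak form of the TAP covariance formula, known for the Sherrington–Kirkpatrick model [18].

**Lemma 2.** *If, given $r$, the field $\theta$ is centered Gaussian with covariance $S\preceq(b/N)I$, then*

$$\mathbb E\|\Sigma_\theta-\Sigma\|_F^2\le Cb^2/N,\qquad\mathbb E|\nabla\Psi(\theta)-\Sigma\theta|^2\le Cb^3/N^2.\tag{7}$$

*Moreover, $\|\Sigma-G_0\|_F^2=o(N)$.*

*Proof.* Since $\Psi$ is even, $\mathbb E\nabla^3\Psi(\theta)=0$. Two applications of the Gaussian Poincaré inequality give

$$\mathbb E\|\Sigma_\theta-\mathbb E\Sigma_\theta\|_F^2\le(b/N)^2\,\mathbb E\|\nabla^4\Psi\|_F^2\le Cb^2/N.$$

Also $\frac d{ds}\mathbb E\Sigma_{\sqrt s\theta}=\frac12\mathbb E\nabla^4\Psi[S,\cdot,\cdot]$ has Frobenius norm at most $Cb/\sqrt N$. This proves the first bound. The second follows by applying the Gaussian Poincaré inequality to the odd function $\nabla\Psi(\theta)-\Sigma\theta$.

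Now remove spin $i$. Let $\theta$ be its row of couplings and $\Sigma'$ the zero-field covariance of the remaining system. Put $m=(\Sigma_{ij})_{j\ne i}$. By spin-flip symmetry we may condition on $h_i=1$. Then (7), applied to the remaining system, gives

$$m=\Sigma'\theta+o(1),\qquad(\Sigma_{jk})_{j,k\ne i}=\Sigma'+mm^\top+o(1).$$

Since $\Sigma'_{jj}=1$, we have $\theta\cdot m=D_{ii}-1+o(1)$. Therefore $(\Sigma_{jk})_{j,k\neq i}\,\theta=D_{ii}m+o(1)$. Together, these say that row $i$ of $(D-r)\Sigma-I$ has norm $o(1)$. The row norms are bounded and identically distributed within each layer, so their squares sum to $o(N)$. ∎

**Lemma 3.** *For fixed $k$ and $\varepsilon>0$ there is $\delta_1>0$ such that, w.h.p., every $\theta\in\iota\mathcal H^k$ with $|\theta|^2\le\delta_1N$ satisfies*

$$|\nabla\Psi(\theta)-G_0\theta|\le\varepsilon(1+|\theta|),\qquad|\Psi(\theta)-\tfrac12\theta^\top G_0\theta|\le\varepsilon(1+|\theta|^2).$$

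*Proof.* Condition on $r$, and fix $z\in\mathcal H^k$. Then $\iota z$ is a linear function of $r_1$ with Lipschitz constant $C_k|z|$. By Lemma 2, the quantity $|\nabla\Psi(\iota z)-G_0\iota z|/|z|$ has mean at most $C_k|z|^2/N+o(1)$. It is $C_k$-Lipschitz in $r_1$, so it exceeds its mean by $\varepsilon/4$ with probability at most $e^{-c_k\varepsilon^2N}$.

Take a fine net of directions and a geometric grid of radii, from a small constant up to $2\sqrt{\delta_1N}$. There are $e^{O(n)}\log N$ points. A union bound and the Lipschitz continuity of $\nabla\Psi$ give the first estimate. Integration gives the second. ∎

### B. Stability of the paramagnetic state

Let $\bar U$ be a deterministic symmetric operator supported on $\mathcal H^k$. Suppose that $k$, its rank and its norm are bounded in $N$, and that $D-\bar r-\bar U\succeq c'>0$. Write $\bar U=\bar XA\bar X^\top$, where $\bar X$ has orthonormal columns. Put

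$$X=\iota\bar X,\qquad U=XAX^\top,\qquad\Gamma=X^\top G_0X.$$

The Neumann series gives $\Gamma=\bar X^\top(D-\bar r)^{-1}\bar X+o(1)$. The nonzero spectrum of $G_0^{1/2}UG_0^{1/2}$ is that of $\Gamma A$. Hence w.h.p. $A\prec\Gamma^{-1}$, and $D-r-U$ has a positive lower bound depending only on $c'$.

**Lemma 4.** $\log\langle e^{h^\top Uh/2}\rangle_0\le o(N)$.

*Proof.* We compare with spherical spins, as in [19]. Let $Z(B)=2^{-LN}\sum_he^{h^\top Bh/2}$ and $\Lambda=\operatorname{Tr}(D-I)$.

The law of $B=r+U$ is invariant under independent rotations of the layers. The average of $Z$ over these rotations is the spherical average $Z_{\rm sph}(B)$. By Markov's inequality, $Z(B)\le NZ_{\rm sph}(B)$ w.h.p. Restricting a Gaussian integral to layer radii within 1 of $\sqrt N$ gives

$$\log Z_{\rm sph}(B)\le\tfrac12\Lambda-\tfrac12\log\det(D-B)+o(N).$$

Here $\log\det(D-B)=\log\det(D-r)+O(1)$.

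For $u\in(0,1]$, apply Lemma 2 to $ur$ and $D_u=I+u^2(D-I)$. The corresponding covariance $\Sigma^u$ has unit diagonal, so $\operatorname{Tr}r\Sigma^u=u\Lambda+o(N)$. Consequently,

$$\tfrac d{du}\log Z(ur)=\tfrac12u\Lambda+o(N),\qquad\tfrac d{du}\log\det(D_u-ur)=u\Lambda+o(N).$$

Both derivatives are uniformly $O(N)$. Integration gives $\log Z(r)=\Lambda/4+o(N)$ and $\log\det(D-r)=\Lambda/2+o(N)$. Thus $\log Z(B)\le\log Z(r)+o(N)$. ∎

### C. Free energy with clamped visible units

We first approximate the limiting flow. The trace norm of $R/n$ is at most 2, and $\|P\|\le\|\bar W_1\|/c$. So the displacements $\bar W_l-\bar r_l$ and their velocities are bounded in trace norm, uniformly in $N$ and $t\le T$.

Regard $R(t)$ as given. Near the trajectory, the right side of (3) is then Lipschitz in Frobenius norm, uniformly in $N$. Replace the inverse by a uniformly close polynomial and use an Euler scheme, integrating $R$ over each step. Every iterate has its displacements supported on some $\mathcal H^k$. Truncating small singular values gives the following property.

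**(F)** *For each $\varepsilon>0$, the displacements are within $\varepsilon$, in Frobenius norm, of operators of rank at most $d$ supported on $\mathcal H^k$. Here $k$ and $d$ do not depend on $N$ or $t$.*

Define

$$F_x(W)=\log\big\langle e^{x^\top W_1h_1+h^\top(\mathcal W-r)h/2}\big\rangle_0 .$$

This is convex in $W$, and $\mu_W(x)\propto e^{F_x(W)}$. For a perturbation $E$ of the weights, with hidden block matrix $\mathcal E$, put $Y_{x,E}(h)=x^\top E_1h_1+\frac12h^\top\mathcal Eh$. By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is constant.

**Lemma 5.** *There is $\delta_0>0$ such that, uniformly in $t\le T$, $x$ and $\|E\|_F\le\delta_0$,*

$$F_x(V+E)=\tfrac12x^\top Jx+Y_{x,E}(\iota Px)+\kappa_t(E)+O(n\|E\|_F^2)+o(n),\tag{8}$$

*where $\kappa_t$ is a random affine function that does not depend on $x$.*

*Proof.* It suffices to treat a finite grid of times and the approximants in (F), with $\delta_0$ and the $O$-constant independent of $k$ and $d$. The approximation error is then absorbed into $E$ at a cost $O(\varepsilon n)$, and $\varepsilon$ is arbitrary.

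For an approximant, the hidden matrix is $r+U$ as in Sect. V B, and the field $\theta=V_1^\top x$ lies in $\iota\mathcal H^k$. Put

$$G=(D-r-U)^{-1},\quad m=G\theta,\quad\theta_*=\theta+Um,\quad\zeta=X^\top(h-m),\quad f=e^{\zeta^\top A\zeta/2}.$$

Polynomial approximation of the inverse gives $m=\iota Px+o(\sqrt n)$ and $\theta\cdot m=x^\top Jx+o(n)$. Also $\theta_*\in\iota\mathcal H^k$, $|\theta_*|=O(\sqrt n)$ and $G_0\theta_*=m$. Write $Y=Y_{x,E}$. Completing the square and using Lemma 3,

$$F_x(V+E)=\Psi(\theta_*)-\tfrac12m^\top Um+\log\langle fe^Y\rangle_{\theta_*}=\tfrac12x^\top Jx+\log\langle fe^Y\rangle_{\theta_*}+o(n).$$

*A moment bound.* Choose $p>1$ and $c_1>0$, independent of $k$ and $d$, such that $p\bar U+2c_1\bar X\bar X^\top$ still meets the assumptions of Sect. V B. Then $pA\prec\Gamma^{-1}-2c_1I$. We claim that, uniformly in $x$,

$$\langle f^p\rangle_{\theta_*}\le C_d\,e^{o(n)}.\tag{9}$$

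Fix a small $\varepsilon'>0$. For $|a|^2$ below a small multiple of $N$, Lemma 3 gives

$$\log\langle e^{a\cdot\zeta}\rangle_{\theta_*}\le\tfrac12a^\top\Gamma a+C\varepsilon'(n+|a|^2).$$

Take $a=\Gamma^{-1}\zeta_0$. For some $\delta_2>0$ and all $|\zeta_0|^2\le2\delta_2N$, the unit cube around $\zeta_0$ then contributes at most

$$C_d\exp\big(-c_1|\zeta_0|^2+C_d|\zeta_0|+C\varepsilon'(n+|\zeta_0|^2)\big)$$

to $\langle f^p\rangle_{\theta_*}$. The sum over lattice cubes is at most $C_de^{C\varepsilon'n}$.

The region $|\zeta|^2>\delta_2N$ contributes at most $e^{-c_1\delta_2N}\langle f^pe^{c_1|\zeta|^2}\rangle_{\theta_*}$. This tends to zero by Lemma 4, because all terms in the exponent that involve $m$ or $\theta_*$ are $O(\sqrt{nN})=o(N)$. This proves (9).

*The case $n\to\infty$.* Lemmas 1 and 3 give

$$\langle Y\rangle_{\theta_*}=Y(m)+\tfrac12\operatorname{Tr}\mathcal E\Sigma+o(n),\qquad\langle\log f\rangle_{\theta_*}=o(n).$$

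As a polynomial in $\tilde h$, $Y$ has a linear coefficient of norm $O(\sqrt n\|E\|_F)$. Use Jensen's inequality from below, and Hölder's inequality with (6) and (9) from above. This gives

$$-o(n)\le\log\langle fe^Y\rangle_{\theta_*}-\langle Y\rangle_{\theta_*}\le Cn\|E\|_F^2+o(n),$$

which proves (8).

*The case of constant $n$.* The approximants lie in a bounded finite-dimensional set, so along a subsequence we may replace them by their limit. Then $\Gamma\to\bar\Gamma\succ0$, and $\theta_*=\iota z+o(1)$ with $z$ deterministic. Let $\gamma=\mathcal N(m,G_0)$. Consider the statements

$$\langle\phi(\zeta)\rangle_{\theta_*}=\mathbb E_\gamma\phi+o(1),\qquad\operatorname{Cov}_{\theta_*}(\phi(\zeta),Y)=\operatorname{Cov}_\gamma(\phi,Y)+o(1),\tag{10}$$

uniformly in $\|E\|_F\le1$. For $\phi=e^{a\cdot\zeta}$, they follow from Lemma 2 at the fields $\theta_*$ and $\theta_*+Xa$. In particular, the law of $\zeta$ converges to $\mathcal N(0,\bar\Gamma)$.

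Fix $1<p'<p$. Linear combinations $\phi$ of exponentials are dense in $L^{p'}(\mathcal N(0,\bar\Gamma))$. By (9) and uniform integrability, $\langle|f-\phi|^{p'}\rangle_{\theta_*}$ converges to its Gaussian value. The centered moments of $Y$ are bounded by (6). Hölder's inequality therefore extends (10) to $\phi=f$.

It follows that $\log\langle f\rangle_{\theta_*}$ has a limit independent of $x$. Under the measure reweighted by $f$, the mean of $Y$ is

$$Y(m)+\tfrac12\operatorname{Tr}\mathcal E(\Sigma+G-G_0)+o(1).$$

Finally, if $\lambda_i$ are the eigenvalues of $\bar\Gamma A$, then

$$\frac{\langle f^{p'}\rangle_{\theta_*}}{\langle f\rangle_{\theta_*}^{p'}}\to\prod_i\frac{(1-\lambda_i)^{p'/2}}{(1-p'\lambda_i)^{1/2}}\le e^{C\|\bar U\|_F^2}.$$

This bound is independent of $k$ and $d$. By Hölder's inequality and (6), $(Y-\langle Y\rangle_{\theta_*})/\|E\|_F$ has a uniformly bounded exponential moment under the reweighted measure. Taylor expansion of the log-Laplace transform proves (8). ∎

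### D. Comparison of the two flows

Write $\ell(V+E)=\Phi_1(E)-\Phi_2(E)$, with the convex functions

$$\Phi_1=\mathbb E_qF_x(V+E)-\kappa_t(E),\qquad\Phi_2=\log\sum_xe^{F_x(V+E)}-\kappa_t(E).$$

Let $\|E\|_F\le\delta_0/2$. Up to errors $O(n\|E\|_F^2)+o(n)$, Eq. (8) and Jensen's inequality give

$$\begin{aligned}\nabla\Phi_1(E)\cdot E&\le\Phi_1(2E)-\Phi_1(E)=\mathbb E_q\,Y_{x,E}(\iota Px),\\ \nabla\Phi_2(E)\cdot E&\ge\Phi_2(E)-\Phi_2(0)\ge\mathbb E_{\mu_J}Y_{x,E}(\iota Px).\end{aligned}$$

By (3), the difference of the right sides is $n\dot V\cdot E$. Thus $E=W-V$ satisfies $\frac d{dt}\|E\|_F^2\le C\|E\|_F^2+o(1)$, with $E(0)=0$. Gronwall's inequality proves Theorem 3. ∎

## VI. Learning Dynamics of a Single Mode

In this section $\tau=\sigma$, we work in $H$, and bars are dropped. Write $w=W_1^\top\in H_1$, $p=(D-\mathcal W)^{-1}w$ and $j=w\cdot p_1$. Consider the following equation in a parameter $s$, which contains no data:

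$$w'=p_1,\qquad W_l'=p_{l-1}p_l^\top,\qquad w(0)=\bar g,\quad W_l(0)=r_l.\tag{11}$$

Define the unit vectors $e_1=\bar g/\sigma$ and $e_2=r_2^\top e_1/\sigma$. Put $M_{a,e}=I+(a-1)ee^\top$ and $\eta=\sqrt\sigma$.

**Proposition 6.** *Let $\sigma$ be below an absolute constant. The solution of (11) exists on an interval $(-\infty,s_*)$, on which $j$ increases from $0$ to $\infty$. Where $j$ is bounded, $D-\mathcal W$ has a uniform positive lower bound. There is $b=b(s)\in[\sigma,1+2\sigma^2]$ such that*

$$|w|^2+b^2=\log(b^2/\sigma^2)+O(\eta),\tag{12}$$

$$W_2=M_{b/\sigma,\,e_1}r_2+O(\eta b),\qquad W_3=M_{\exp(b^2/2),\,e_2}r_3+O(\eta\sigma),\tag{13}$$

*and $\|W_l-r_l\|\le(10\sigma)^{2l-5}$ for $l\ge4$. For $s\ge0$ we have $w/|w|=e_1+O(\eta)$, and for $s\le0$ we have $|w|\le\sigma$. All implied constants are absolute.*

*Proof.* Positivity of $D-\mathcal W$ gives $\|W_2\|\le\sqrt{d_1d_2}\le1+2\sigma^2$. For $s\ge0$ we use a continuity argument with the hypotheses

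$$\|W_l\|\le5\sigma\ \ (l\ge3),\qquad p_i=\pi_i(e_i+y_i),\quad\pi_i>0,\quad y_i\perp e_i,\quad|y_i|\le\eta\ \ (i=1,2).$$

They hold strictly at $s=0$. They imply $K_l=I+O(\sigma^2)$ for $l\ge2$.

*Directions.* Put $b_1=e_1\cdot w$, $b=e_1^\top W_2e_2$ and $r^\circ=(I-e_1e_1^\top)r_2$. Then $b_1'=\pi_1$, $b'=\pi_1\pi_2$, and $b_1(0)=b(0)=\sigma$. Integrating (11) gives

$$w=b_1(e_1+\xi_1),\qquad W_2=r^\circ+b\,(e_1e_2^\top+\xi_2e_2^\top+e_1\xi_3^\top+\Xi),$$

where the corrections start at zero and satisfy

$$\xi_1'=\tfrac{b_1'}{b_1}(y_1-\xi_1),\quad\xi_2'=\tfrac{b'}b(y_1-\xi_2),\quad\xi_3'=\tfrac{b'}b(y_2-\xi_3),\quad(b\Xi)'=b'y_1y_2^\top .$$

In particular, $|\xi_i|\le\eta$ and $\|\Xi\|\le\sigma$. The identity $p_2=K_2W_2^\top p_1$, with $\|r^\circ\|\le2\sigma\le2b$, gives

$$\pi_2=\pi_1b\,\big(1+O(\sigma+|y_1|)\big),\qquad y_2=\xi_3+O(\sigma+|y_1|).\tag{14}$$

The components of $d_1p_1=w+W_2p_2$ along and across $e_1$ are

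$$d_1\pi_1=b_1+\pi_2b(1+\xi_3\cdot y_2),\qquad d_1\pi_1y_1=b_1\xi_1+\pi_2b(\xi_2+\Xi y_2)+\pi_2r^\circ(e_2+y_2).\tag{15}$$

Hence $|y_1|\le\max(|\xi_1|,|\xi_2|)+C\sigma$. The upper derivative of this maximum is therefore at most $C\sigma(\log b_1b)'$.

Let $\lambda=\log(1/\sigma)$. By (14) and (15), $b_1b_1'\le d_1\pi_1^2\le2b'/b$, so $b_1^2\le C\lambda$. Thus $\log(b_1b/\sigma^2)\le C\lambda$, and $|y_1|\le C\sigma\lambda$. The equation for $\xi_3$ and (14) then give $|y_2|\le C\sigma\lambda^2$. Both bounds are below $\eta/2$.

*Conservation law.* Multiply the first equation in (15) by $\pi_1$ and use (14):

$$b_1b_1'=\big(1+O(\sigma\lambda)\big)\frac{b'}b-\big(1+O(\sigma)\big)bb'.$$

Integration gives (12), since $\sigma\lambda^2=O(\eta)$. The expression for $W_2$ gives the first part of (13).

*Deeper layers.* We have $W_3'=p_2p_2^\top W_3K_3$ and $|p_2|^2=bb'(1+O(\eta))$. In the variable $u=(b^2-\sigma^2)/2\le0.51$,

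$$dW_3/du=e_2e_2^\top W_3+O(\eta\sigma).$$

This gives the second part of (13), and $\|W_3\|<4\sigma$. For $l\ge3$ we have $|p_l|\le10\sigma|p_{l-1}|$. Since $\int|p_2|^2ds\le1$, it follows that $\|W_l-r_l\|\le(10\sigma)^{2l-5}$. All the hypotheses have now been strictly improved, so they persist.

*Continuation.* If $\|K_1\|\ge4$, the operator $W_2K_2W_2^\top=b^2e_1e_1^\top+O(\eta)$ has an isolated top eigenvalue, with eigenvector $e_1+O(\eta)$. Then $j=w^\top K_1w\ge\sigma^2\|K_1\|/2$. So a bound on $j$ bounds every $K_l$, and hence $(D-\mathcal W)^{-1}$. Since also $j'\ge2|p_1|^2\ge2j/d_1\ge j$, the solution continues until $j\to\infty$.

*Negative $s$.* While $\|W_l\|\le5\sigma$ for all $l\ge2$, we have $K_1=I+O(\sigma^2)$ and $(|w|^2)'\ge|p_1|^2$. Thus $|w|\le\sigma$ and $\int_s^0|p_1|^2\le\sigma^2$. This gives $\|W_l-r_l\|\le\sigma^2(10\sigma)^{2l-3}$, so the assumption persists. The assertions hold with $b=\sigma$, and $j'\ge j$ gives $j\to0$. ∎

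## VII. Interlayer Correlation of General $L$-layer DBMs

### A. Stationary data

We now prove Theorem 1.

*Decoupling.* Let $\varphi_\alpha$ be the real Fourier basis, so that $\mathcal H=\bigoplus_\alpha H\otimes\varphi_\alpha$. Place in summand $\alpha$ the solution of (11) at a position $s_\alpha$, with equal positions for the sine and cosine of each frequency. Then $J=\sum_\alpha j(s_\alpha)\varphi_\alpha\varphi_\alpha^\top$ is translation invariant, and so is $R$. Equation (3) reduces exactly to

$$\dot s_\alpha=\tfrac1n\,\varphi_\alpha^\top R\varphi_\alpha,\qquad s_\alpha(0)=0.\tag{16}$$

Thus the data determine only the position of each mode on one common curve. Different modes remain orthogonal, as the ensemble of [6] assumes.

*Hypothesis of Theorem 3.* Let $\bar j$ be the mean of the $j(s_\alpha)$. The off-diagonal part of $J$ is $J^\circ=J-\bar jI$. Monotonicity of $\bar\ell$ and the noise assumption give

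$$-n\log2\le\bar\ell\le-\tfrac{\varepsilon_0}2\max_xx^\top J^\circ x.$$

The maximum is unchanged over $[-1,1]^n$, which contains $\sqrt{n/2}\,\varphi_\alpha$. Hence $j(s_\alpha)\le\bar j+3/\varepsilon_0$.

Since $R$ is traceless with trace norm at most $2n$, we have $\sum s_\alpha=0$ and $\sum|s_\alpha|\le2T$. Fix $\hat s\in(0,s_*)$. At most $2T/\hat s$ modes lie above $\hat s$, and at least one does not. So the fraction $f$ of modes with $s_\alpha\le\hat s$ is at least $(1+2T/\hat s)^{-1}$. From

$$\bar j\le f\,j(\hat s)+(1-f)(\bar j+3/\varepsilon_0),$$

we obtain a bound on every $j(s_\alpha)$ that is independent of $N$. By Proposition 6, the flow exists on $[0,T]$ and Theorem 3 applies.

*The law for one mode.* We compute a transition of Baik–Ben Arous–Péché type [20, 21]. For $l=1,2$, the spectral measure of $S=\bar r_{l+1}\bar r_{l+1}^\top/\sigma^2$ at $e=e_l$ is the Marchenko–Pastur law, because $e_l$ does not involve $r_{l+1}$. Thus $m=\langle e,(S-z)^{-1}e\rangle$ satisfies $z=-1/(m+m^2)$. The rank-one resolvent formula gives

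$$\big\langle e,(M_{a,e}SM_{a,e}-z)^{-1}e\big\rangle=\frac{m(1+m)}{1+a^2m}.$$

For $z>4$, $m$ ranges over $(-1/2,0)$. So there is mass above 4 exactly when $a^2>2$, and it consists of one atom:

$$z=\frac{a^4}{a^2-1},\qquad\text{mass}=\frac{a^2-2}{a^2-1}.\tag{17}$$

If $z-4=O(\delta)$, this mass is $O(\sqrt\delta)$.

Take one summand, with a singular value $w\ge\delta/2$ of $\bar W_l$ and right singular vector $v$. For small $\sigma$, this forces $l\le2$. We claim that the spectral measure of $\bar W_{l+1}\bar W_{l+1}^\top/\sigma^2$ at $v$ has mass $\rho(w)^2+O(\sqrt\delta)$ above any cutoff in $[(2+\delta/2)^2,(2+2\delta)^2]$. There are three cases.

- If $l=2$, then $v=\pm e_2+O(\eta/\delta)$ and $w=b+O(\eta)$. By (13), the amplification satisfies $\log a^2=w^2+O(\eta)$.
- If $l=1$ and $a=b/\sigma\le1/\delta$, then $v=\pm e_1+O(\eta)$. By (12), $\log a^2=w^2+O(\eta+\sigma^2/\delta^2)$.
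- If $l=1$ and $b/\sigma>1/\delta$, then $\|\bar W_2\|$ and $|\bar W_2^\top v|$ both equal $b(1+O(\delta))$. The cutoff corresponds to a singular value at most $4\delta b$, so the mass is $1-O(\delta)$. By (12), $\rho(w)^2=1-O(\delta^2)$.

In the first two cases, $a$ stays in a compact range depending only on $\delta$, and the errors vanish as $\sigma\to0$. The claim then follows from (17) and weak continuity of spectral measures.

*Proof of (b).* By Theorem 3 and Proposition 6, the bounds for $W_2$ and for $l\ge4$ hold. Moreover,

$$W_3=\hat Mr_3+O(\eta\sigma),\qquad\hat M=I+\iota\Big(\bigoplus_\alpha\big(e^{b(s_\alpha)^2/2}-1\big)e_2e_2^\top\Big)\iota^\top.\tag{18}$$

Since $2\sqrt e<4$, this gives $\|W_3\|\le4\sigma$.

*Proof of (a).* By (b), only $l=1,2$ can occur. Let $v$ be a singular vector at finite $N$, as in the statement. For $l=1$, $v=W_1^\top u/w$ with $|u|=1$. For $l=2$,

$$v=(w^2-r_2^\top r_2)^{-1}(W_2^\top W_2-r_2^\top r_2)\,v.$$

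By (F) and the Neumann series, in both cases $v=\iota\bar v+o(1)$, where $\bar v$ is uniformly approximable by elements of the spaces $\mathcal H^k$. On such vectors, $\iota$ asymptotically preserves inner products and intertwines $\bar W$ with $W$.

It follows that $\bar W_l^\top\bar W_l\bar v=w^2\bar v+o(1)$. The spectral measures of the next layer at $v$ and at $\bar v$ also have the same moments up to $o(1)$, and their supports are bounded. Each summand has at most one singular value above $\delta/2$. Hence $\bar v$ is within $o(1)$ of a combination of single-mode singular vectors with values $w+o(1)$. The spectral measure of that combination is a mixture of the measures in the claim. Bound the indicator of $((2+\delta)^2,\infty)$ from both sides by continuous functions that change only within the allowed range of cutoffs. This proves (a).

*Proof of (c).* Let $\hat W_3=\hat Mr_3$, and let $\hat W_l=r_l$ for $l\ge4$. The matrix $\hat M-I$ has rank at most $n$ and depends only on $r_1$ and $r_2$. So $\hat W_l$ is independent of $r_{l+1}$, and the singular values of $\hat W_l/\sigma$ follow the quarter-circle law.

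Fix $\varepsilon>0$. Since $W_l=\hat W_l+O(\eta\sigma)$, the vector $v$ is within $C\eta/\varepsilon^2$ of the right singular subspace of $\hat W_l/\sigma$ for one of finitely many fixed intervals of length $4\varepsilon$. Likewise, $u$ is close to a left singular subspace of $r_{l+1}/\sigma$. These subspaces are independent and have dimension at most $C\varepsilon N$, and the second is uniformly oriented. By concentration on the sphere and a net argument, their largest cosine is at most $C\sqrt\varepsilon$ w.h.p.

A finite grid of times suffices, because $V$ is uniformly Lipschitz in $t$. Choosing $\varepsilon$ and then $\sigma_0$ proves (c), and completes the proof of Theorem 1. ∎

*Values that are reached.* Suppose $n\to\infty$ and $\|Q\|\ge\gamma n$ for a fixed $\gamma>0$. While $\|J\|\le1-\delta/2$, the Poincaré inequality from [15] bounds the covariance of $\mu_J$. By (16), the leading mode then advances at speed at least $\gamma/2$. So some mode reaches $j=1-\delta/2$ in a time independent of $N$. There $|w|^2\le d_1j$, and (12) gives $b=O(\sigma)$. Hence $|w|^2=j+O(\sigma^2)$, and $\|W_1\|\ge1-\delta$ w.h.p.

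For sharpness of the bound $\rho(1)$, take $n=2$ and $Q_{12}=\tanh K$. The two modes sit at $\pm s$, and (16) drives $j(s)-j(-s)$ to $2K$. Equations (14) and (15) give $1-b^2\le C(\lambda/j+\eta)$. For large $K$ and $T$, we therefore have $\|W_2(T)\|\ge1-\delta$ w.h.p.

### B. Generic data

We now prove Theorem 2. We drop bars and absorb the factor $1/n$ into time. Let $Q$ be interior to the polytope of second-moment matrices. By the theory of exponential families [22], $\bar\ell$ is a strictly concave function of the off-diagonal part $J^\circ$, with compact superlevel sets. Its maximizer $J^*$ depends diffeomorphically on $Q$. Along any of our flows, the deficit $\Delta=\max\bar\ell-\bar\ell$ is therefore comparable to $\|R\|_F^2$.

*Step 1: the one-layer flow has $\Delta\to0$.* This flow is $\dot W_1=RW_1$, with $J=W_1W_1^\top$ and $J(0)=\tau^2I$. Since $\operatorname{Tr}R=0$, it conserves $\det J$. Put $\Lambda(t)=2+\tau+\int_0^t\|\dot W_1\|_F$. Then

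$$\|\log J\|\le C\log\Lambda,\qquad\|\dot R\|\le C\Lambda\dot\Lambda,\qquad\int_0^\infty\dot\Lambda^2\,dt\le\Delta(0).$$

Work in an eigenbasis of $J$, and use $\dot J=RJ+JR$ together with $(a+b)\frac{\log a-\log b}{a-b}\ge2$. This gives

$$\tfrac d{dt}\operatorname{Tr}(R\log J)\ge2\|R\|_F^2-C\Lambda\dot\Lambda\log\Lambda.$$

If $\Delta$ stayed away from zero, integration would give $\Lambda^2\log\Lambda\ge ct$. Since $\Lambda=O(\sqrt t)$, this implies $\Lambda^2\ge ct/\log t$ for large $t$. That contradicts Hardy's inequality,

$$\int_0^\infty t^{-2}\big(\Lambda-\Lambda(0)\big)^2dt\le4\int_0^\infty\dot\Lambda^2dt.$$

*Step 2: a gradient inequality.* For almost every $J^*$, there is $c>0$ such that

$$\operatorname{Tr}BJB\ge c\|B\|_F^2\tag{19}$$

for all symmetric $B$ with zero diagonal and all $J\succeq0$ with $J^\circ$ near $J^*$.

Suppose this fails. Take a sequence with $J^\circ\to J^*$, $\|B\|_F=1$ and $BJ^{1/2}\to0$. Along a subsequence, $B$ converges, the entries $J_{ii}$ converge for $i$ in a set $\mathcal I$, and the other diagonal entries diverge. For $i\notin\mathcal I$,

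$$B_{ki}J_{ii}+O(1)=(BJ)_{ki}=o(\sqrt{J_{ii}}),$$

so $B_{ki}\to0$. The limit of $B$ is thus nonzero and supported on $\mathcal I\times\mathcal I$. It annihilates the limiting block $J_{\mathcal I}=ZZ^\top$. Hence $J^*_{\mathcal I}$ is a critical value of the map $Z\mapsto(ZZ^\top)^\circ$. By Sard's theorem, this happens only for a null set of $J^*$.

*Step 3: the deep flow.* At any depth, $\|\dot W_1\|_F^2\ge d_1^{-1}\operatorname{Tr}RJR$. By (19), there are $\varepsilon_1,c>0$ such that $-\dot\Delta=\|\dot W\|_F^2\ge c\Delta$ once $\Delta\le\varepsilon_1$. The remaining length of the trajectory is then at most $2\sqrt{\varepsilon_1/c}$. Choose $T_0$ at which the one-layer flow has $\Delta\le\varepsilon_1/2$, and put

$$\Lambda_0=\sqrt{T_0\Delta(0)}+2\sqrt{\varepsilon_1/c},\qquad C_0=4e^{4\Lambda_0(\tau+\Lambda_0)}.$$

Consider the deep flow while $\|W_l\|\le C_0\sigma$ for all $l\ge2$. Then $K_l=I+O(C_0^2\sigma^2)$, uniformly in $L$. For small $\sigma$, Gronwall comparison with the one-layer flow gives $\Delta(T_0)\le\varepsilon_1$, if that time is reached. So the total length is at most $\Lambda_0$. By (4),

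$$\|\dot W_2\|_F\le4(\tau+\Lambda_0)\|\dot W_1\|_F\|W_2\|,\qquad\|\dot W_{l+1}\|_F\le(2C_0\sigma)^2\|\dot W_l\|_F\quad(l\ge2).$$

Hence $\|W_2\|\le C_0\sigma/2$ and $\|W_l-r_l\|_F\le(C\sigma)^{2l-3}$. The assumed bounds therefore persist for all time, and they keep $D-\mathcal W\succeq1/2$. Theorem 3 transfers the estimate to finite $N$, after enlarging $C$. ∎

## VIII. Conclusion

For wide DBMs trained jointly from small weights on stationary noisy data, the interlayer correlation is not a free parameter. It is the function (2) of the singular value. The law agrees qualitatively with the observation in [6] that only the leading modes are correlated, although those experiments used pretraining.

Reference [6] proposed comparing the correlation during learning with $\sqrt2-1$, a threshold derived there for identical layers. In our setting, the first two pairs of matrices can exceed this value and no deeper pair does. This gives a mechanism for the unused upper layers reported in joint training.

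The proofs require exact gradients, no biases, equal hidden widths, $n=o(N)$, and times in (1) that do not grow with $N$. They do not cover longer times, layers of comparable size, or layerwise pretraining.
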